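\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\D}{\mathcal D}
\newcommand{\HH}{\mathcal H}
\newcommand{\LL}{\mathcal L}
\newcommand{\E}{\mathbb E}

\title{A Short Proof of the El Asri--Paka Formulas\\ for a Zero-Sum Switching Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
El Asri and Paka solved five configurations of a three-regime zero-sum switching game with geometric Brownian dynamics, running payoff $x^\gamma$, and nonnegative costs obeying a strict triangle inequality. In each configuration the diffusion is one of at most two, and the regime of a single player determines which. We give one short proof for all five, valid for any finite number of regimes with this structure. The solution is written as a maximum of functions that are affine in the switching cost. All obstacle inequalities and switching regions then follow from one application of the triangle inequality. We also check directly that the solution is the value of the game and the only viscosity solution of linear growth.
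\end{abstract}

\noindent\textbf{Keywords:} Differential game; optimal switching; quasi-variational inequalities; viscosity solutions.

\noindent\textbf{AMS Classification:} 60G40; 49L25; 49N70; 93E20.

\section{Introduction}

In a zero-sum switching game, two opponents steer a diffusion by paying to change their regimes. The value is described by a system of quasi-variational inequalities (QVI) in which each component lies between two obstacles built from the other components. Even when a candidate solution is known, one must compare it with these obstacles, and the number of comparisons grows with the number of regimes.

For one player, Ly Vath and Pham \cite{LP} solved the two-regime problem for geometric Brownian motion, and Pham, Ly Vath and Zhou \cite{PLZ} studied several regimes. For two players on an infinite horizon, El Asri and Mazid \cite{EM} characterized the value as a viscosity solution. El Asri and Paka then found explicit solutions with two regimes \cite{EP2} and with three \cite{EP3}.

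The main result of \cite{EP3} is the explicit solution stated there as Theorems 4.1--4.5, one for each configuration. Its proof, the only earlier one known to us, treats the configurations separately. It branches on the order of the thresholds and of the costs, locates the crossing points of competing obstacles, and studies the variations of more than a dozen auxiliary functions.

We replace this analysis by the single chain of inequalities \eqref{chain}. The setting is that of \cite[Section 4]{EP3}: a power payoff, a discount rate above all drifts, nonnegative strictly triangular costs, and at most two diffusions, selected by one of the players. That player holds an option to move to the diffusion he prefers, and its strike is the cheapest cost of getting there. A change of regime lowers the strike by at most the cost of the change. The option therefore gains at most that cost, which is exactly the obstacle inequality. No two thresholds are compared, and the number of regimes is irrelevant. The argument also corrects some misprints in \cite{EP3}; see Remark~\ref{misprints}.

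The ingredients are classical. The three-regime formulas are those of \cite{EP3}, and their one-threshold form is already in \cite{LP}. Valuing an investment option by maximizing over its threshold is the approach of Dixit, Pindyck and S\o dal \cite{DPS} to the problem of McDonald and Siegel \cite{MS}. Monotonicity and Lipschitz bounds in the strike are familiar from option pricing \cite{Me}. Our contribution is to observe that these facts settle the whole coupled system at once.

Section~2 sets up the game and Section~3 the QVI system. Section~4 contains the theorem and its complete proof, which uses only one-variable calculus. Section~5 proves uniqueness and identifies the solution with the value, two facts for which \cite{EP3} refers to general theory.

\section{Problem formulation and Assumptions}

\subsection{The game}

Let $\D$ be a finite set of at least two regimes, and let $W$ be a Brownian motion with its completed filtration. A control $\alpha=(\tau_n,\xi_n)_{n\ge1}$ of Player I consists of nondecreasing $[0,\infty]$-valued stopping times $\tau_n\to\infty$ and $\mathcal F_{\tau_n}$-measurable regimes $\xi_n$. A control $\beta=(\rho_n,\eta_n)_{n\ge1}$ of Player II is defined in the same way. Starting from $(\xi_0,\eta_0)=(i,j)$, the controls determine the current pair of regimes $I_t$ and the state
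\[
dX_t=b_{I_t}X_t\,dt+\sigma_{I_t}X_t\,dW_t,\qquad X_0=x>0.
\]
Player I maximizes, and Player II minimizes,
\[
J(\alpha,\beta)=\E\Big[\int_0^\infty e^{-rt}X_t^\gamma\,dt
-\sum_{n\ge1}e^{-r\tau_n}c_{\xi_{n-1}\xi_n}
+\sum_{n\ge1}e^{-r\rho_n}\chi_{\eta_{n-1}\eta_n}\Big].
\]
Only controls with integrable total discounted cost are admitted. The upper and lower values are
\[
\overline V_{ij}(x)=\inf_{\varrho}\sup_\alpha J(\alpha,\varrho(\alpha)),\qquad
\underline V_{ij}(x)=\sup_{\vartheta}\inf_\beta J(\vartheta(\beta),\beta),
\]
where $\varrho$ and $\vartheta$ range over nonanticipative maps from the opponent's controls to one's own. We only use that constant maps are nonanticipative.

\subsection{Assumptions}

\noindent\textbf{[H1]} $0<\gamma<1$, $r>0$, and $\sigma_{ij}>0$, $b_{ij}<r$ for all $i,j$.

\medskip
\noindent\textbf{[H2]} The costs are nonnegative, $c_{ii}=\chi_{ii}=0$, and
\[
c_{ik}<c_{ij}+c_{jk},\qquad \chi_{ik}<\chi_{ij}+\chi_{jk}\qquad\text{whenever }j\notin\{i,k\}.
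\]

Put $\LL_{ij}\phi=\frac12\sigma_{ij}^2x^2\phi''+b_{ij}x\phi'$. Then
\[
(r-\LL_{ij})x^z=P_{ij}(z)x^z,\qquad P_{ij}(z)=r-b_{ij}z-\tfrac12\sigma_{ij}^2z(z-1).
\]
The quadratic $P_{ij}$ is concave and positive at $0$ and $1$. Its roots thus satisfy $m_{ij}^-<0$ and $m_{ij}^+>1$, and $K_{ij}:=1/P_{ij}(\gamma)$ is positive. As in \cite[Section 4]{EP3}, we assume:

\medskip
\noindent\textbf{[H3]} If $K_{ij}=K_{kl}$, then $m^\pm_{ij}=m^\pm_{kl}$.

\medskip
Since $P_{ij}(0)=r$, this says that $K_{ij}$ determines $P_{ij}$, and hence $b_{ij}$ and $\sigma_{ij}$. The last assumption covers the five configurations of \cite{EP3}.

\medskip
\noindent\textbf{[H4]} There are a nonempty set $G\subset\D$ and constants $K,K'>0$ such that either
\begin{itemize}
\item[(I)] $K_{ij}=K'$ for $i\in G$, $K_{ij}=K$ for $i\notin G$, and $K'>K$; or
\item[(II)] $K_{ij}=K'$ for $j\in G$, $K_{ij}=K$ for $j\notin G$, and $K'<K$.
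\end{itemize}

\section{Quasi-variational inequalities and switching regions}

For a family $v=(v_{ij})$ of continuous functions on $(0,\infty)$, set
\[
M_{ij}[v]=\max_{k\ne i}(v_{kj}-c_{ik}),\qquad
N_{ij}[v]=\min_{l\ne j}(v_{il}+\chi_{jl}),
\]
and let $\HH_{ij}[\phi]=(r-\LL_{ij})\phi-x^\gamma$. The two Isaacs systems are
\begin{align}
\max\big\{\min\big[\HH_{ij}[v_{ij}],\,v_{ij}-M_{ij}[v]\big],\,v_{ij}-N_{ij}[v]\big\}&=0,\label{q1}\\
\min\big\{\max\big[\HH_{ij}[v_{ij}],\,v_{ij}-N_{ij}[v]\big],\,v_{ij}-M_{ij}[v]\big\}&=0.\label{q2}
\end{align}
The switching regions of Players I and II are $S^\xi_{ij}=\{v_{ij}=M_{ij}[v]\}$ and $S^\eta_{ij}=\{v_{ij}=N_{ij}[v]\}$. Their complements $C^\xi_{ij}$ and $C^\eta_{ij}$ are the continuation regions.

\begin{defi}[Viscosity solution]
A function $\phi$ of class $C^2$ near $x$ \emph{touches $v_{ij}$ from above (below)} at $x$ if $\phi-v_{ij}$ has a local minimum (maximum) equal to $0$ there. The family $v$ is a viscosity solution of a system if the left side at $x$, with $\HH_{ij}[\phi]$ in place of $\HH_{ij}[v_{ij}]$, is $\le0$ whenever $\phi$ touches from above and $\ge0$ whenever $\phi$ touches from below.
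\end{defi}

\begin{lem}\label{clip}
Suppose that $M_{ij}[v]\le v_{ij}\le N_{ij}[v]$ for all $i,j$ and that, in the viscosity sense, $\HH_{ij}[v_{ij}]\le0$ on $C^\xi_{ij}$ and $\HH_{ij}[v_{ij}]\ge0$ on $C^\eta_{ij}$. Then $v$ is a viscosity solution of \eqref{q1} and \eqref{q2}.
\end{lem}

\begin{proof}
Drop the indices. Both left sides equal the point of $[v-N,\,v-M]$ nearest to $\HH$, and this interval contains $0$. That point is $\le0$ if $\HH\le0$ or $v=M$, and it is $\ge0$ if $\HH\ge0$ or $v=N$.
\end{proof}

\section{The Explicit Solution}

Call Player I \emph{active} in case (I) and Player II active in case (II); the opponent is \emph{passive}. Write
\[
(p,\kappa,s)=(i,c,+1)\ \text{ in case (I)},\qquad (p,\kappa,s)=(j,\chi,-1)\ \text{ in case (II)}.
\]
By [H3] and [H4], $\HH_{ij}=\HH_p$ depends only on the active player's regime $p$, and all $p\notin G$ share one polynomial $P$. Let $m$ be its positive root. (If $G=\D$, take any $m>1$.) Define $\delta>0$ and $a_p,x_p\ge0$ by
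\begin{equation}\label{const}
\delta=s(K'-K),\qquad a_p=\min_{q\in G}\kappa_{pq},\qquad \delta x_p^\gamma=\frac{m}{m-\gamma}\,a_p,
\end{equation}
and put $A_p=\frac{\gamma}{m}\delta x_p^{\gamma-m}$ when $x_p>0$. Note that $a_p=x_p=0$ for $p\in G$.

\begin{theo}\label{main}
Assume \textup{[H1]--[H4]}, and let
\begin{equation}\label{sol}
v_{ij}(x)=u_p(x):=
\begin{cases}
Kx^\gamma+sA_px^m,&x<x_p,\\
K'x^\gamma-sa_p,&x\ge x_p.
\end{cases}
\end{equation}
Then $v$ is a $C^1$ viscosity solution of \eqref{q1} and \eqref{q2}. For $p\notin G$, the active player's switching region is $\{x>0:x\ge x_p\}$. If all costs between distinct regimes are positive, every other switching region is empty.
\end{theo}

\begin{proof}
\textbf{Step 1. The solution as a maximum.}
For $x,\theta>0$ let $h_p(\theta)=\delta x^\gamma\theta^{m-\gamma}-a_p\theta^m$. By \eqref{const},
\[
h_p'(\theta)=(m-\gamma)\,\delta\,\theta^{m-\gamma-1}\big(x^\gamma-(\theta x_p)^\gamma\big).
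\]
So the unique maximizer of $h_p$ on $(0,1]$ is $\theta_p=\min(1,x/x_p)$, read as $1$ if $x_p=0$. Since $h_p(1)=\delta x^\gamma-a_p$ and $h_p(x/x_p)=A_px^m$,
\begin{equation}\label{max}
u_p(x)=Kx^\gamma+s\max_{0<\theta\le1}h_p(\theta).
\end{equation}
If $x_p>0$, let $\bar u_p(x)=Kx^\gamma+sA_px^m$ for all $x>0$. This is \eqref{max} without the constraint $\theta\le1$, so
\begin{equation}\label{touch}
s\bar u_p\ge su_p,\quad\text{with equality on }(0,x_p].
\end{equation}
Likewise $A_px^m\ge h_p(1)$ for all $x$, with equality at $x_p$. The two branches of \eqref{sol} are therefore tangent at $x_p$, and $u_p$ is $C^1$.

\medskip\noindent
\textbf{Step 2. The obstacles.}
Let $q\ne p$. If $q\in G$, then $a_p-a_q=a_p\le\kappa_{pq}$. If $q\notin G$, choose $e\in G$ with $\kappa_{qe}=a_q$; then [H2] gives $a_p\le\kappa_{pe}<\kappa_{pq}+a_q$. Hence, by \eqref{max},
\begin{equation}\label{chain}
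s(u_q-u_p)(x)\ \le\ h_q(\theta_q)-h_p(\theta_q)\ =\ (a_p-a_q)\theta_q^m\ \le\ \kappa_{pq}\theta_q^m\ \le\ \kappa_{pq}.
\end{equation}
This is the active player's obstacle inequality. It is strict for $q\notin G$, while for $q\in G$ we have $\theta_q=1$. Thus
\begin{equation}\label{contact}
s(u_q-u_p)(x)=\kappa_{pq}\quad\Longleftrightarrow\quad q\in G,\quad \kappa_{pq}=a_p,\quad x\ge x_p.
\end{equation}
The family $v$ does not depend on the passive player's regime, so his obstacle inequality holds with a gap equal to his cheapest switching cost. This proves $M_{ij}[v]\le v_{ij}\le N_{ij}[v]$ and all the claims about regions.

\medskip\noindent
\textbf{Step 3. The differential inequality.}
If $p\in G$ or $x<x_p$, then $\HH_p[u_p](x)=0$. This covers the active player's continuation region. By Lemma~\ref{clip}, it remains to show $s\HH_p[u_p]\ge0$, in the viscosity sense, for $p\notin G$ and $x\ge x_p$.

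Concavity of $P$, with $P(0)=r$ and $P(m)=0$, gives $P(\gamma)\ge r(m-\gamma)/m$. So for $x>x_p$,
\[
s\HH_p[u_p](x)=P(\gamma)\,\delta x^\gamma-ra_p\ \ge\ r\,\frac{m-\gamma}{m}\,\delta x_p^\gamma-ra_p=0.
\]
Finally, let $\phi$ touch $u_p$ at $x_p>0$, from below if $s=1$ and from above if $s=-1$. By \eqref{touch} it touches the smooth function $\bar u_p$ from the same side. Hence $s\HH_p[\phi](x_p)\ge s\HH_p[\bar u_p](x_p)=0$.
\end{proof}

For $\D=\{0,1,2\}$, the theorems of \cite{EP3} are the following instances of Theorem~\ref{main}. The constants written $x_{ij}$ and $A_{ij}$ there are $x_p$ and $sA_p$.

\begin{center}
\begin{tabular}{cccl}
\toprule
Theorem in \cite{EP3}&Case&$G$&$a_p$ for $p\notin G$\\
\midrule
4.1&(I)&$\{0,1,2\}$&none\\
4.2&(I)&$\{1,2\}$&$a_0=\min(c_{01},c_{02})$\\
4.3&(II)&$\{0\}$&$a_1=\chi_{10},\ a_2=\chi_{20}$\\
4.4&(I)&$\{2\}$&$a_0=c_{02},\ a_1=c_{12}$\\
4.5&(II)&$\{0,1\}$&$a_2=\min(\chi_{20},\chi_{21})$\\
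\bottomrule
\end{tabular}
\end{center}

\begin{rem}\label{misprints}
Three points in the statements of \cite{EP3} need correction.
\begin{enumerate}
\item In Theorem 4.5 the printed threshold equation has no positive solution when $c_{i2}>0$. Smooth fit for the function displayed there gives our constants,
\[
(K_{i2}-K_{i0})x_{i2}^\gamma=\frac{m}{m-\gamma}\min(\chi_{20},\chi_{21}),\qquad
A_{i2}=(K_{i0}-K_{i2})\frac{\gamma}{m}x_{i2}^{\gamma-m}.
\]
The region $[x_{i2},\infty)$ belongs to Player II, as in the proof and figures of \cite{EP3}.
\item In Theorem 4.2 the second pair $S^\xi_{0j},C^\xi_{0j}$ should be $S^\eta_{0j},C^\eta_{0j}$.
\item The assertions that regions are empty rely on positive costs, which the proofs in \cite{EP3} use. If some costs vanish, Step~2 still determines every region. For example, a free switch makes the passive player's region all of $(0,\infty)$.
\end{enumerate}
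\end{rem}

\section{Identification of the Value Functions}

The general results of \cite{EM} assume a Lipschitz running payoff, which excludes $x^\gamma$. We therefore connect Theorem~\ref{main} with the game directly. The first proof is a standard verification, as in \cite{BO}. The second is a maximum principle, with a choice of indices in the spirit of \cite[Lemma 4]{EM}.

\subsection{Value and optimal strategies}

\begin{pro}
Under \textup{[H1]--[H4]}, $\overline V_{ij}=\underline V_{ij}=v_{ij}$, and the following controls $(\alpha^*,\beta^*)$ form a saddle point. The passive player never switches. The active player never switches if $p\in G$. Otherwise he switches once, to some $q\in G$ with $\kappa_{pq}=a_p$, as soon as $X_t\ge x_p$.
\end{pro}

\begin{proof}
The state depends only on the active player's control. Denote that control by $(\tau_n,p_n)$, with $p_0=p$, and its regime at time $t$ by $p(t)$. Let $J_0$ be its payoff when the passive player never switches.

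For real $z$, the process $X_t^z\exp\int_0^t(P_{I_u}(z)-r)\,du$ is a martingale, so
\[
e^{-rt}\,\E X_t^z\le x^z\exp\big(-t\min_{k,l}P_{kl}(z)\big).
\]
It\^o's formula holds for functions with locally absolutely continuous derivative \cite[Section 3.7]{KS}. Apply it to $e^{-rt}u_{p(t)}(X_t)$ between switches, up to time $T$. Each $u_q$ satisfies $|u_q|+|xu_q'|\le Cx^\gamma$. The estimate with $z=2\gamma$ thus shows that the stochastic integral has mean zero, and with $z=\gamma$ that the expected terminal term tends to $0$. Letting $T\to\infty$ gives
\begin{align*}
s\big(u_p(x)-J_0\big)={}&\E\int_0^\infty e^{-rt}\,s\HH_{p(t)}[u_{p(t)}](X_t)\,dt\\
&+\E\sum_{\tau_n<\infty}e^{-r\tau_n}\big[\kappa_{p_{n-1}p_n}-s(u_{p_n}-u_{p_{n-1}})(X_{\tau_n})\big].
\end{align*}
Here $X$ spends zero time at the thresholds, and monotone convergence applies because all terms on the right are nonnegative by Steps 2 and 3. For the stated control they all vanish, by \eqref{contact} and Step~3.

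Switches by the passive player only add to his own costs. Therefore
\[
J(\alpha,\beta^*)\le v_{ij}(x)\le J(\alpha^*,\beta)\qquad\text{for all }\alpha,\beta.
\]
The constant map $\varrho\equiv\beta^*$ gives $\overline V_{ij}\le v_{ij}$, and playing $\alpha^*$ against any $\varrho$ gives $\overline V_{ij}\ge v_{ij}$. Exchanging the roles gives $\underline V_{ij}=v_{ij}$.
\end{proof}

\subsection{Uniqueness}

\begin{pro}
Under \textup{[H1]--[H4]}, every continuous viscosity solution $w$ of \eqref{q1} or \eqref{q2} with $|w_{ij}(x)|\le C(1+x)$ equals $v$.
\end{pro}

\begin{proof}
We treat case (I). Case (II) follows on passing to $(-w_{ji})$, which exchanges the players and the two systems and changes the sign of the running payoff. That sign is not used below.

Fix $\varepsilon>0$ and let $\psi=\varepsilon(x^\lambda+x^{\lambda'})$, where $\max m^-_{ij}<\lambda'<0$ and $1<\lambda<\min m^+_{ij}$. Then $(r-\LL_{ij})\psi>0$, and $|w_{ij}-u_i|-\psi\to-\infty$ at $0$ and at $\infty$. It suffices to show $|w_{ij}-u_i|\le\psi$.

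We use one consequence of [H2]. If $w_{ij}\le M_{ij}[w]$ at a point and $k$ attains this maximum, then $w_{kj}>M_{kj}[w]$ there. Indeed, for every $k'\ne k$,
\[
w_{kj}\ge w_{k'j}-c_{ik'}+c_{ik}>w_{k'j}-c_{kk'}.
\]
Symmetrically, if $w_{ij}\ge N_{ij}[w]$ and $l$ attains this minimum, then $w_{il}<N_{il}[w]$.

\medskip\noindent
\textbf{Step 1. Upper bound.}
Suppose $w_{ij}-u_i-\psi$ has a maximum $\zeta>0$ over all points and indices, attained at $(x,i,j)$. If $w_{ij}\le M_{ij}[w]$ at $x$, then $(x,k,j)$ is also a maximum point, by \eqref{chain}. So we may assume $w_{ij}>M_{ij}[w]$ at $x$. Let $U=u_i$ if $x\ne x_i$, and $U=\bar u_i$ if $x=x_i$. By \eqref{touch}, $\phi=U+\psi+\zeta$ touches $w_{ij}$ from above at $x$, and either system gives $\HH_i[\phi](x)\le0$. But $\HH_i[\phi](x)>\HH_i[U](x)\ge0$.

\medskip\noindent
\textbf{Step 2. Lower bound.}
Suppose $u_i-w_{ij}-\psi$ has a maximum $\zeta>0$, attained at $(x,i,j)$, where we take $i\in G$ if possible. If $w_{ij}\ge N_{ij}[w]$ at $x$, then $(x,i,l)$ is also a maximum point, since $\chi_{jl}\ge0$. So we may assume $w_{ij}<N_{ij}[w]$ at $x$. Let $U$ be the branch of \eqref{sol} that defines $u_i(x)$. By \eqref{max}, $U\le u_i$ near $x$, so $\phi=U-\psi-\zeta$ touches $w_{ij}$ from below. Either system gives
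\[
\HH_i[\phi](x)\ge0\qquad\text{and}\qquad w_{ij}(x)\ge M_{ij}[w](x).
\]
The first inequality forces $\HH_i[U](x)>0$, so $i\notin G$ and $x\ge x_i$. By \eqref{contact}, $u_k(x)=u_i(x)+c_{ik}$ for some $k\in G$. The second inequality then makes $(x,k,j)$ a maximum point, contrary to the choice of $i$.
\end{proof}

\begin{rem}
Linear growth cannot be relaxed to polynomial growth, the class named in \cite[Proposition 3.1]{EP3}. When $G=\D$, the family $K'x^\gamma+x^{m^+_{ij}}$ also solves both systems.
\end{rem}

\section{Conclusion}

Under [H1]--[H4], the switching game reduces to a single investment option whose strike depends on the regime. The representation \eqref{max} turns the triangle inequality for the costs into the obstacle inequalities, and concavity of $P$ gives the differential inequality. This yields the five solutions of \cite{EP3} together, for any finite number of regimes. The argument does not cover games in which both players affect the diffusion, or in which three different diffusions are available.

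\begin{thebibliography}{99}

\bibitem{BO} K. A. Brekke and B. \O ksendal, Optimal switching in an economic activity under uncertainty, \emph{SIAM J. Control Optim.} 32 (1994), 1021--1036.

\bibitem{DPS} A. Dixit, R. S. Pindyck and S. S\o dal, A markup interpretation of optimal investment rules, \emph{Economic Journal} 109 (1999), 179--189.

\bibitem{EM} B. El Asri and S. Mazid, Stochastic differential switching game in infinite horizon, arXiv:1805.01223 (2018).

\bibitem{EP2} B. El Asri and M. Paka, Explicit solution to an optimal two-player switching game in infinite horizon, arXiv:2407.20913 (2024).

\bibitem{EP3} B. El Asri and M. Paka, Zero-sum two-player differential game under three regimes, arXiv:2609.04100 (2026).

\bibitem{KS} I. Karatzas and S. E. Shreve, \emph{Brownian Motion and Stochastic Calculus}, 2nd ed., Springer, 1991.

\bibitem{LP} V. Ly Vath and H. Pham, Explicit solution to an optimal switching problem in the two-regime case, \emph{SIAM J. Control Optim.} 46 (2007), 395--426.

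\bibitem{MS} R. McDonald and D. Siegel, The value of waiting to invest, \emph{Quart. J. Econ.} 101 (1986), 707--727.

\bibitem{Me} R. C. Merton, Theory of rational option pricing, \emph{Bell J. Econ. Management Sci.} 4 (1973), 141--183.

\bibitem{PLZ} H. Pham, V. Ly Vath and X. Y. Zhou, Optimal switching over multiple regimes, \emph{SIAM J. Control Optim.} 48 (2009), 2217--2253.

\end{thebibliography}

\end{document}
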